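# Approximating a Graph Kernel by One Random Tree on Its Vertices: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $\log\log n$, how well one random tree on the same $n$ vertices can approximate the pseudoinverse of a graph Laplacian $\mathbf G$. For every connected weighted graph we construct a random weighted tree $\mathbf T$, not necessarily a subgraph, such that $\mathbf T^+\succeq\mathbf G^+$ always and $\mathbb E\,\mathbf T^+\preceq O(\log^2 n)\,\mathbf G^+$. On the three-dimensional torus, every such random tree needs a factor $\Omega(\log^2 n/\log\log n)$. Thus the logarithmic loss known for distances is unattainable for kernels by trees without extra vertices. For polynomially bounded weights, the tree can be sampled in nearly linear time with failure probability $O(1/n)$. For every labeled set and test vertex chosen independently of the tree, linear-time regression on the tree has expected squared error within $O(\log^2 n)$ of the Bayes error under the Gaussian field of the full graph.

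## 1 Introduction

Many methods of semi-supervised learning are kernel methods whose kernel is the pseudoinverse $\mathbf G^+$ of a graph Laplacian [2, 10, 21]. Herbster, Pontil and Rojas-Galeano [11] showed that an $m\times m$ block of this kernel can be computed in $O(n+m^2+mS)$ time when the graph is a tree of structural diameter $S$. They proposed to replace a general graph by a tree, with the aim of approximating the kernel well. Their experiments showed little loss, but they left open how good the approximation can be.

Spanning trees cannot give a good general answer. On the complete graph, every spanning tree increases every effective resistance by a factor of at least $n/2$. Even with reweighting, a polynomial loss is unavoidable on some graphs (Section 5). However, the fast computation does not need a subgraph, and the learning argument of [11] needs only one property of subgraphs, namely $\mathbf T\preceq\mathbf G$. This says that a labeling which is smooth on the graph is also smooth on the tree.

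We therefore allow any positively weighted tree on the vertex set of the graph. We say that a random tree of this kind has *distortion* $\alpha$ if

$$\mathbf T\preceq\mathbf G\ \text{ always},\qquad \mathbb E\,\mathbf T^+\preceq\alpha\,\mathbf G^+. \tag{1.1}$$

The first condition is equivalent to $\mathbf T^+\succeq\mathbf G^+$. Randomness is necessary, since any fixed tree distorts the metric of a cycle by $\Omega(n)$ [16]. Our results show that the best worst-case distortion is $\log^{2+o(1)}n$.

**Theorem 1.** *Every connected weighted graph with $n\ge5$ vertices has a random tree on the same vertices with distortion at most $3000\ln^2 n$ and structural diameter at most $150\ln^2 n$. It can be sampled with $O(n^3)$ expected arithmetic operations.*

**Theorem 2.** *Suppose also that the ratio of the largest to the smallest edge weight is polynomial in $n$, and let $E$ be the edge set. There is an algorithm using $|E|\log^{O(1)}n$ arithmetic operations whose output, conditioned on an event of probability $1-O(1/n)$, satisfies the distortion and diameter bounds of Theorem 1.*

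**Theorem 3.** *Let $N$ be a sufficiently large power of two and let $n=N^3$. On the unweighted torus $(\mathbb Z/N\mathbb Z)^3$, every random tree on the same vertices has distortion $\Omega(\log^2 n/\log\log n)$.*

To see what (1.1) provides, suppose that many prediction problems are to be solved on one large graph. We sample a tree once, without knowing which vertices will be labeled or how noisy the labels will be. Each problem is then solved in time linear in the number of vertices and labels, and Section 6 bounds the expected error at every vertex.

The closest earlier results are the probabilistic tree embeddings of metrics by Bartal [1] and by Fakcharoenphol, Rao and Talwar [5], and of capacities by Räcke [17]. The optimal loss there is $\Theta(\log n)$, and for metrics extra vertices change it only by a constant [8]. Applied to the resistance metric, [5] compares the two kernels on vectors $\mathbf e_u-\mathbf e_v$ only. A prediction which averages many labels involves other vectors.

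Random spanning trees give nearly optimal mistake bounds for binary labels [3]. After reweighting, they satisfy $\mathbb E\,\mathbf T=\mathbf G$ and, with high probability, $\mathbf T\preceq O(\log n)\mathbf G$ [15]. These properties give no good upper bound on $\mathbf T^+$. For electrical energy, the random spanning trees of [9] lose a factor of at most $|E|-n+2$. The criterion singled out in [11], the total resistance of a spanning tree, is NP-hard to minimize [12] and has an approximation scheme [20]. That scheme competes with the best spanning tree, whereas (1.1) competes with the graph itself.

Section 2 collects the facts we need. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively. Section 6 gives the consequences for prediction and Section 7 concludes.

## 2 Background

As in [11], one symbol denotes both a graph and its Laplacian. The graph $\mathbf G$ is connected and has vertex set $V$, with $|V|=n\ge5$. The structural diameter of a tree is the largest number of edges on a path. We put $\boldsymbol\delta_{uv}=\mathbf e_u-\mathbf e_v$. The effective resistance $r(u,v)=\boldsymbol\delta_{uv}^\top\mathbf G^+\boldsymbol\delta_{uv}$ is a metric [13], and $\boldsymbol\delta_{uv}\boldsymbol\delta_{uv}^\top\preceq r(u,v)\mathbf G$.

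A *demand* is a vector $\mathbf b\perp\mathbf 1$, and its *energy* is $\mathbf b^\top\mathbf G^+\mathbf b$. In a rooted tree, let $\pi_e$ be the resistance of edge $e$, let $C_e$ be the set of vertices below $e$, and let $n_e=|C_e|$. The current through $e$ is the total demand in $C_e$. Hence

$$\mathbf T^+=\sum_e\pi_e\,\mathbf x_e\mathbf x_e^\top,\qquad \mathbf x_e=\mathbf 1_{C_e}-\frac{n_e}{n}\mathbf 1. \tag{2.1}$$

For $U\subseteq V$, the Schur complement $\mathbf G_U$ is defined by $\mathbf x^\top\mathbf G_U\mathbf x=\min\{\mathbf y^\top\mathbf G\mathbf y:\mathbf y=\mathbf x\text{ on }U\}$. It is the Laplacian of a connected graph on $U$, padded with zeros, and $\mathbf G_U\preceq\mathbf G$. For demands $\mathbf b$ supported on $U$ we have the standard identities

$$\mathbf G_U\mathbf G^+\mathbf b=\mathbf b,\qquad \mathbf b^\top\mathbf G_U^+\mathbf b=\mathbf b^\top\mathbf G^+\mathbf b,\qquad \operatorname{tr}(\mathbf G_U\mathbf G^+)=|U|-1. \tag{2.2}$$

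A connected graph $\mathbf H$ with weighted degrees $d_v$ satisfies $\mathbf H\preceq2\operatorname{diag}(d_v)$. The Cauchy–Schwarz inequality gives, for demands on its vertices and for $u\ne v$,

$$\sum_v\frac{b_v^2}{d_v}\le2\,\mathbf b^\top\mathbf H^+\mathbf b,\qquad \boldsymbol\delta_{uv}^\top\mathbf H^+\boldsymbol\delta_{uv}\ge\frac1{d_v}. \tag{2.3}$$

We use two inequalities of Tropp [19] for a finite adapted sequence of symmetric $d\times d$ matrices $\mathbf X_j$. Here $\mathbb E_{j-1}$ is expectation given the past.

**(Chernoff)** If $0\preceq\mathbf X_j\preceq\mathbf I$ and $\sum_j\mathbb E_{j-1}\mathbf X_j\preceq\mu\mathbf I$ always, then $\Pr(\|\sum_j\mathbf X_j\|\ge t)\le d\exp(2\mu-t)$. This follows from the master tail bound of [19] and $\exp(\mathbf X_j)\preceq\mathbf I+2\mathbf X_j$.

**(Freedman)** If $\mathbb E_{j-1}\mathbf X_j=0$ and $\|\mathbf X_j\|\le\gamma$, then

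$$\Pr\Big(\Big\|\sum_j\mathbf X_j\Big\|\ge t,\ \Big\|\sum_j\mathbb E_{j-1}\mathbf X_j^2\Big\|\le\sigma^2\Big)\le2d\exp\Big(\frac{-t^2/2}{\sigma^2+\gamma t/3}\Big).$$

When matrices are compared with $\mathbf G$, we apply these bounds after multiplying on both sides by $(\mathbf G^+)^{1/2}$.

## 3 Tree Construction

We eliminate the vertices one at a time, and attach each to a random neighbor in the current Schur complement. The order of elimination is what makes the method work.

### 3.1 Leverage Degree

Let $U$ be the set of remaining vertices, and let $\mathbf G_U$ have weights $w_{uv}$ and degrees $d_v$. The *leverage degree* of $v$ is $\tau_v=\sum_uw_{uv}r(u,v)$. This quantity is used for dynamic Schur complements in [7], and $1-\tau_v/2$ is the resistance curvature of [4]. By (2.2), its average over $U$ is less than two.

Suppose that we move the whole demand $b_v$ to a neighbor $u$ chosen with probability $w_{uv}/d_v$. As we verify below, the expected change of energy is exactly

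$$(\tau_v-2)\,b_v^2/d_v.$$

So a vertex with $\tau_v\le2$ can be removed without increasing the expected energy of any demand. To obtain $\mathbf T\preceq\mathbf G$, however, we need to spread the choice over many vertices, and those with $\tau_v\le2$ may be few.

We resolve this in two ways. We admit vertices slightly above two. We also choose vertices well below two more often, and give their edges proportionally larger resistance. The drop in energy pays for that resistance.

### 3.2 Method

Put $h=6\ln n$ and $\varepsilon=1/(30h^2)$. Figure 1 gives the algorithm in a form that also serves Section 4. It uses a graph $\mathbf H$ on $U$, with weights $w_{uv}$ and degrees $d_v$, and resistance estimates $\hat r$. For Theorem 1 we take $\mathbf H=\mathbf G_U$ and $\hat r=r$.

> 1. Set $U=V$ and $\mathbf H=\mathbf G$. For $k=n,n-1,\dots,2$, perform lines 2–6.
> 2. Let $\tau_v=\sum_uw_{uv}\hat r(u,v)$ and $a_v=\max\{0,\,1+h(2-\tau_v)\}$ for $v\in U$.
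> 3. Choose $v$ with probability $p_v=a_v/Z$, where $Z=\sum_{v\in U}a_v$.
> 4. Choose $u$ with probability $w_{uv}/d_v$, and let $\rho=(1+a_v)\hat r(u,v)$.
> 5. Make $u$ the parent of $v$, by an edge of resistance $(13\ln n)\rho$.
> 6. Remove $v$ from $U$ and update $\mathbf H$.

Figure 1: Sampling the tree.

Step $k$ starts with $|U|=k$. We call it *accurate* if, at its start,

$$(1-\varepsilon)\mathbf G_U\preceq\mathbf H\preceq(1+\varepsilon)\mathbf G_U,\qquad r\le\hat r\le(1+\varepsilon)r. \tag{3.1}$$

Let $\chi_k$ be the indicator that steps $n,\dots,k$ are all accurate. It is known before the random choices of step $k$. Let $\mathcal A$ be the event that every step is accurate.

In an accurate step, (2.2) gives $\sum_v\tau_v\le2(1+\varepsilon)^2k\le2k+6\varepsilon k$. Therefore

$$Z\ge k+h\Big(2k-\sum_v\tau_v\Big)\ge\frac k2,\qquad a_v\le3h,\qquad p_v\le\frac{6h}k. \tag{3.2}$$

**Lemma 4.** *The probability that $\mathcal A$ holds, but $\mathbf T\not\preceq\mathbf G$ or the structural diameter exceeds $150\ln^2n$, is at most $2n^{-2}$.*

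*Proof.* Let $\mathbf X_k=\chi_k\boldsymbol\delta_{uv}\boldsymbol\delta_{uv}^\top/\rho$ for the edge chosen in step $k$. Since $\rho\ge r(u,v)$ in an accurate step, $0\preceq\mathbf X_k\preceq\mathbf G$. By (2.2), (2.3) and (3.1), such a step also has $d_vr(u,v)\ge1-\varepsilon$. The conditional expectation of $\mathbf X_k$ is then

$$\sum_v\frac{a_v}{Z(1+a_v)}\sum_u\frac{w_{uv}\boldsymbol\delta_{uv}\boldsymbol\delta_{uv}^\top}{d_v\hat r(u,v)}\preceq\frac{2\mathbf H}{(1-\varepsilon)Z}\preceq\frac5k\mathbf G.$$

We have $\sum_{k=2}^n1/k\le\ln n$. The Chernoff bound with $\mu=5\ln n$ gives $\sum_k\mathbf X_k\preceq(13\ln n)\mathbf G$, except with probability $n^{-2}$. On $\mathcal A$ this says that $\mathbf T\preceq\mathbf G$.

For the diameter, place a token on a vertex, and move it to the parent whenever its holder is eliminated. The number of moves is the depth of the starting vertex. By (3.2), the conditional probabilities of a move sum to at most $36\ln^2n$ over the accurate steps. By the Chernoff bound with $d=1$, these steps contain more than $75\ln^2n$ moves with probability at most $n^{-3}$. A union bound over the starting vertices finishes the proof. ∎

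**Lemma 5.** $\mathbb E[1_{\mathcal A}\mathbf T^+]\preceq(1500\ln^2n)\,\mathbf G^+$.

*Proof.* Fix a demand $\mathbf b^0$. We maintain a demand $\mathbf b$ supported on $U$, initially $\mathbf b^0$. When $v$ is attached to $u$, we replace $\mathbf b$ by $\mathbf b-b_v\boldsymbol\delta_{vu}$ and incur the cost $c=\rho b_v^2$. At that moment $b_v$ is the sum of $\mathbf b^0$ over the subtree of $v$. By (2.1), $(\mathbf b^0)^\top\mathbf T^+\mathbf b^0$ is $13\ln n$ times the total cost.

Condition on the past at the start of an accurate step $k$. Write $\boldsymbol\phi=\mathbf G^+\mathbf b$, $\Phi=\mathbf b^\top\mathbf G^+\mathbf b$ and $q_v=b_v^2/d_v$. By (2.2), (2.3) and (3.1),

$$\sum_vq_v\le\frac{2\Phi}{1-\varepsilon}. \tag{3.3}$$

The energy after the step is $\Phi'=\Phi-2b_v(\phi_v-\phi_u)+b_v^2r(u,v)$. Given $v$, the mean of $\phi_v-\phi_u$ is $(\mathbf H\boldsymbol\phi)_v/d_v$. Since $\mathbf G_U\boldsymbol\phi=\mathbf b$, we obtain

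$$\mathbb E\,\Phi'-\Phi\le\sum_vp_v(\tau_v-2)q_v-2\,\mathbf y^\top(\mathbf H-\mathbf G_U)\boldsymbol\phi,\qquad y_v=\frac{p_vb_v}{d_v}. \tag{3.4}$$

To bound the last term, note that $\boldsymbol\phi^\top\mathbf G_U\boldsymbol\phi=\Phi$. Moreover, by (3.2) and (3.3),

$$\mathbf y^\top\mathbf G_U\mathbf y\le\frac2{1-\varepsilon}\sum_vp_v^2q_v\le\Big(\frac{12h}{(1-\varepsilon)k}\Big)^2\Phi.$$

By (3.1), the last term of (3.4) is thus at most $24\varepsilon h\Phi/((1-\varepsilon)k)\le\Phi/(hk)$ in absolute value.

Whenever $a_v>0$, we have $\tau_v-2=(1-a_v)/h$ and $\tau_v\le3$. Hence

$$\mathbb E\,\Phi'-\Phi\le\frac1{hZ}\sum_va_v(1-a_v)q_v+\frac\Phi{hk},\qquad \mathbb E\,c=\sum_vp_v(1+a_v)\tau_vq_v\le\frac3Z\sum_va_v(1+a_v)q_v.$$

We add $6h$ times the first inequality to the second. Using $9a-3a^2\le27/4$, (3.2) and (3.3), we get

$$\mathbb E[c+6h\Phi']-6h\Phi\le\frac1Z\sum_v(9a_v-3a_v^2)q_v+\frac{6\Phi}k\le\frac{36\Phi}k.$$

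Let $\Psi$ be the cost so far plus $6h\Phi$, and set $\Psi$ to zero from the first inaccurate step onward. Step $k$ multiplies $\mathbb E\,\Psi$ by at most $1+6/(hk)$. The product of these factors is at most $\exp(6\ln n/h)<3$. So the expected total cost on $\mathcal A$ is at most $18h\,(\mathbf b^0)^\top\mathbf G^+\mathbf b^0$. The lemma follows from $13\cdot18\cdot6<1500$. ∎

*Proof of Theorem 1.* With $\mathbf H=\mathbf G_U$ and $\hat r=r$, the event $\mathcal A$ always holds. Run the algorithm, test domination and the diameter, and repeat if either test fails. By Lemma 4 a run is accepted with probability at least $1/2$. Since $\mathbf T^+\succeq0$, conditioning on acceptance at most doubles the bound of Lemma 5. A step takes $O(n^2)$ operations, and computing $r$ and testing $\mathbf T\preceq\mathbf G$ take $O(n^3)$. ∎

## 4 Computing the Tree Quickly

We now prove Theorem 2. Spielman and Srivastava [18] compute, in $|E|\varepsilon^{-2}\log^{O(1)}n$ time, a table from which any $\hat r(u,v)$ can be read in $O(\varepsilon^{-2}\log n)$ time. After rescaling, it satisfies the second part of (3.1) with probability at least $1-1/n$. Fix such a table.

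To update $\mathbf H$ we use the approximate elimination of Kyng and Sachdeva [14]. Our pivots are adaptive and nonuniform, so we give their analysis in the form that we need.

**Updating the graph.** Let $\beta=\lceil2000\,\varepsilon^{-2}\ln^3n\rceil$, and split every edge into $\beta$ parallel edges of equal weight. For each edge, its weight times the resistance $r$ between its ends is then at most $1/\beta$.

To eliminate $v$, treat each edge $f=(v,u_f)$ independently. Choose an edge $g=(v,u_g)$ with probability $w_g/d_v$. Replace $f$ by an edge $(u_f,u_g)$ of weight $w_fw_g/(w_f+w_g)$, discarding loops. The number of edges never grows. The triangle inequality for $r$ preserves the bound $1/\beta$, so the Laplacian $\mathbf Y_f$ of the new edge satisfies $\mathbf Y_f\preceq\mathbf G/\beta$.

Let $\mathbf H_v$ be the Laplacian of the edges at $v$, and let $\mathbf c_v=\mathbf H\mathbf e_v/\sqrt{d_v}$, both taken when $v$ is eliminated. Given $v$,

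$$\mathbf F_v:=\sum_f\mathbb E\,\mathbf Y_f=\sum_{\{f,g\}}\frac{w_fw_g}{d_v}\boldsymbol\delta_{u_fu_g}\boldsymbol\delta_{u_fu_g}^\top=\mathbf H_v-\mathbf c_v\mathbf c_v^\top.$$

**Lemma 6.** *With this update, $\Pr(\mathcal A)\ge1-3n^{-2}$.*

*Proof.* Let $\mathbf M=\mathbf H+\sum_{v\notin U}\mathbf c_v\mathbf c_v^\top$. Initially $\mathbf M=\mathbf G$, and a step adds $\sum_f(\mathbf Y_f-\mathbb E\,\mathbf Y_f)$ to it.

Given a vector on $U$, we can choose its other coordinates, in reverse order of elimination, to make it orthogonal to every $\mathbf c_v$. Hence $\mathbf H$ is the Schur complement of $\mathbf M$ onto $U$. The next step is therefore accurate whenever $(1-\varepsilon)\mathbf G\preceq\mathbf M\preceq(1+\varepsilon)\mathbf G$. Stop the process after the first step that violates these inequalities.

Until then, $\mathbf F_v\preceq\mathbf H\preceq2\mathbf G$. By (3.2), the mean of $\mathbf F_v$ over the choice of $v$ is at most $(6h/k)\,2\mathbf H\preceq(24h/k)\mathbf G$. The Chernoff bound, applied to $\mathbf F_v/2$, gives $\sum_v\mathbf F_v\preceq(300\ln^2n)\mathbf G$ except with probability $n^{-2}$.

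Now reveal the matrices $\mathbf Y_f$ one at a time. After normalization by $\mathbf G$, the differences $\mathbf Y_f-\mathbb E\,\mathbf Y_f$ have norm at most $1/\beta$. The sum of their conditional second moments is at most $1/\beta$ times the normalized $\sum_v\mathbf F_v$. Freedman's inequality with $t=\varepsilon$ and $\sigma^2=300\ln^2n/\beta$ bounds the remaining probability of a violation by $2n^{-2}$. ∎

**Choosing the pivot.** We avoid computing all the $\tau_v$ by rejection sampling. Pick $v\in U$ uniformly, compute $\tau_v$ by scanning its edges, and accept it with probability $a_v/(3h)$. In an accurate step, an attempt succeeds with probability at least $1/(6h)$, and it scans at most $2\beta|E|/k$ edges on average. By Wald's identity, the step scans at most $12h\beta|E|/k$ edges in expectation, including those of the accepted vertex. Summing over $k$, the expected work before any inaccurate step is at most some $W=|E|\log^{O(1)}n$.

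*Proof of Theorem 2.* Abandon a run if it exceeds $4W$ operations or reaches an undefined step. Make at most $\lceil\log_2n\rceil$ runs, and return the first that finishes.

Call a run good if it finishes, $\mathcal A$ holds, and its tree satisfies the domination and diameter bounds. By Markov's inequality and Lemmas 4 and 6, a run is good with probability at least $3/4-5n^{-2}\ge1/2$. It finishes without being good with probability at most $5n^{-2}$.

Thus, with probability $1-O(1/n)$, the table is correct and a good run is returned. Given this event and the table, the output has the law of one run conditioned on being good. Lemma 5 gives distortion at most $3000\ln^2n$. ∎

## 5 A Lower Bound

We prove Theorem 3. The idea is that domination forces a tree on the torus to group nearby vertices into common subtrees. Smooth demands add up over these subtrees. They must then cross edges near the root, whose resistances cannot be small.

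Let $\mathbf G$ be the torus and let $z(u,v)$ be its $\ell_\infty$ distance. Suppose that a random tree has distortion $\alpha$. Then $\alpha\ge1$, and we may assume that $\alpha\le\ln^2n$. Put $L=\ln(2\alpha)$. All implied constants are absolute.

### 5.1 A Test Matrix

Every cube $Q$ of side $R\le N/2$ satisfies

$$\mathbf 1_Q^\top\mathbf G^+\mathbf 1_Q=O(R^5). \tag{5.1}$$

Indeed, the Fourier mode with integer frequency $\xi\in(-N/2,N/2]^3$ has eigenvalue at least $16|\xi|^2/N^2$. The squared coefficients of $\mathbf 1_Q$ in the orthonormal Fourier basis are at most $R^6/n$, and they sum to $R^3$. The modes with $0<|\xi|\le N/R$ contribute $(R^6/n)\,N^2\,O(N/R)=O(R^5)$. The higher modes contribute at most $R^3\cdot R^2$.

Define

$$\mathbf K=\sum_{R=1,2,4,\dots,N/2}R^{-5}\sum_Q\mathbf 1_Q\mathbf 1_Q^\top,$$

where $Q$ ranges over the $n$ translates of a cube of side $R$. By (5.1),

$$\operatorname{tr}\mathbf G^+=O(n),\qquad \operatorname{tr}(\mathbf K\mathbf G^+)=O(n\log n).$$

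The matrix $\mathbf K$ is positive semidefinite, with nonnegative entries, diagonal entries at least $1$ and row sums at most $N$. If $1\le z(u,v)\le N/4$, the smallest side $R\ge2z(u,v)$ contributes at least $1/(8R^2)$ to $K_{uv}$. Consequently, for all $u\ne v$,

$$K_{uv}\ge\frac1{128\,z(u,v)^2}-\frac1{8N^2}.$$

Let $C$ be a set of size $a\le N^2/3$, and let $\mathbf x=\mathbf 1_C-(a/n)\mathbf 1$. Summing over ordered pairs, we obtain

$$\mathbf x^\top\mathbf K\mathbf x\ge a-\frac{2a^2}{N^2}-\frac{a^2}{8N^2}+\sum_{u\ne v\in C}\frac1{128\,z(u,v)^2}\ \ge\sum_{u\ne v\in C}\frac1{128\,z(u,v)^2}. \tag{5.2}$$

### 5.2 Constraints on the Tree

By Markov's inequality, there is a tree $\mathbf T\preceq\mathbf G$ with $\operatorname{tr}\mathbf T^+\le3\alpha\operatorname{tr}\mathbf G^+$ and $\operatorname{tr}(\mathbf K\mathbf T^+)\le3\alpha\operatorname{tr}(\mathbf K\mathbf G^+)$. Fix it, and root it at a centroid, so that $n_e\le n/2$ for every edge. Let $z_e$ be the distance between the ends of $e$. Then

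$$\sum_e\pi_en_e=O(\alpha n),\qquad \sum_{e\ni v}\frac1{\pi_e}\le6\ \text{ for all }v,\qquad \sum_e\frac{z_e^2}{\pi_e}=O(n). \tag{5.3}$$

The first bound follows by taking the trace in (2.1). The second is $T_{vv}\le G_{vv}$, and it implies that $\pi_e\ge1/6$. For the third, apply $\mathbf T\preceq\mathbf G$ to the six functions $N\cos(2\pi v_i/N)$ and $N\sin(2\pi v_i/N)$, $i=1,2,3$, and add the results.

Call an edge *light* if $n_e\le N^2/3$. A vertex is light if it has a light parent edge, and *heavy* otherwise. Descendants of a light vertex are light. Let $P(v)$ be the total resistance of the light edges between $v$ and the root. Write $u\wedge v$ for the lowest common ancestor. By (2.1) and (5.2),

$$\sum_{u\ne v}\frac{P(u\wedge v)}{z(u,v)^2}\le128\operatorname{tr}(\mathbf K\mathbf T^+)=O(\alpha n\log n). \tag{5.4}$$

Call an edge *inner* if both its ends are light. For an inner edge $e$ from $v$ to its parent $v'$, put

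$$P_e=P(v),\qquad \lambda_e=\ln\frac{P(v)}{P(v')}\ge\frac{\pi_e}{P_e}.$$

The $\lambda_e$ telescope along each path to the root, and $P\ge1/6$ at light vertices. Also $\sum_vP(v)\le\sum_e\pi_en_e$. So Jensen's inequality and (5.3) give

$$\sum_{e\text{ inner}}n_e\lambda_e\le\sum_v\ln(1+6P(v))=O(nL). \tag{5.5}$$

By the Cauchy–Schwarz inequality, (5.3) and (5.5),

$$\sum_{e\text{ inner}}z_e\sqrt{\frac{n_e}{P_e}}\le\Big(\sum_e\frac{z_e^2}{\pi_e}\Big)^{1/2}\Big(\sum_{e\text{ inner}}n_e\lambda_e\Big)^{1/2}=O(n\sqrt L). \tag{5.6}$$

Apart from the factor $P_e^{-1/2}$, this is a concave network cost of the kind studied by Gilbert [6]. We next show that if it is this small, then the sum in (5.4) is large.

### 5.3 A Random Pair of Vertices

List the vertices in depth-first order, and regard the list as cyclic. Let $J=\sum_{1\le s\le\sqrt N}1/s=\Theta(\log n)$. Choose an integer $1\le s\le\sqrt N$ with probability $1/(sJ)$. Choose $u$ uniformly, and let $v$ be the vertex $s$ places after $u$. By (5.4),

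$$\mathbb E\,\frac{s\,P(u\wedge v)}{z(u,v)^2}\le\frac{O(\alpha n\log n)}{nJ}=O(\alpha). \tag{5.7}$$

Let $\Gamma$ be the tree path from $u$ to $v$. Each $C_e$ is an interval of the list, so

$$\Pr(e\in\Gamma\mid s)\le\frac{2\min(s,n_e)}n. \tag{5.8}$$

We derive three properties of the pair. Write $g_e=\max(1,s/n_e)$.

*The common ancestor is usually light.* By (5.3), there are $1+O(\alpha n/N^2)=O(\alpha N)$ heavy vertices. Consider the edges whose upper end is heavy. Their conductances sum to $O(\alpha N)$, and their resistances sum to $O(\alpha n)$. By the Cauchy–Schwarz inequality there are $O(\alpha N^2)$ of them. If $u\wedge v$ is heavy, then $\Gamma$ contains one of these edges. By (5.8), this has probability $O(\alpha/\sqrt N)=o(1)$.

*The function $P$ usually varies slowly along the path.* Let

$$X=\sum_{e\in\Gamma\text{ inner}}\frac{\lambda_e}{1+\ln g_e}.$$

Splitting the sum at $s=n_e$ and comparing with an integral gives

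$$\sum_{s\le\sqrt N}\frac{\min(s,n_e)}{s(1+\ln g_e)}\le n_e\big(1+\ln(1+\ln N)\big).$$

By (5.8) and (5.5), $\mathbb E\,X=O(L\log\log n/J)=o(1)$.

*The path is usually short.* Let

$$Y=\frac1{\sqrt s}\sum_{e\in\Gamma\text{ inner}}\frac{z_e\,g_e^{1/4}}{\sqrt{P_e}}.$$

We have

$$\sum_ss^{-3/2}\min(s,n_e)\,g_e^{1/4}\le\sum_{s\le n_e}s^{-1/2}+n_e^{3/4}\sum_{s>n_e}s^{-5/4}\le6\sqrt{n_e}.$$

By (5.8) and (5.6), $\mathbb E\,Y=O(\sqrt L/J)$.

*Proof of Theorem 3.* For large $N$, with probability at least $1/2$, the vertex $u\wedge v$ is light, $X\le1/2$ and $Y\le4\,\mathbb E\,Y$. Consider such a pair. Every edge of $\Gamma$ is inner.

For $e\in\Gamma$, the edges $e'$ from $e$ up to $u\wedge v$, including $e$ itself, have $g_{e'}\le g_e$. Summing over these edges,

$$\ln\frac{P_e}{P(u\wedge v)}=\sum_{e'}\lambda_{e'}\le(1+\ln g_e)X\le\frac{1+\ln g_e}2.$$

It follows that $P(u\wedge v)^{-1/2}\le2g_e^{1/4}P_e^{-1/2}$. The triangle inequality now gives

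$$\frac{z(u,v)}{\sqrt{s\,P(u\wedge v)}}\le2Y=O(\sqrt L/J).$$

So the expectation in (5.7) is $\Omega(J^2/L)$. Hence $\alpha\ln(2\alpha)=\Omega(\log^2n)$, which proves the theorem. ∎

The same graph shows why we went beyond subgraphs. Its effective resistances are $O(1)$, by (5.1) with $R=1$. A reweighted spanning tree with $\mathbf T\preceq\mathbf G$ has all $\pi_e\ge1/6$, and joins antipodal vertices by at least $N/2$ edges. Any random tree of that kind has distortion $\Omega(n^{1/3})$.

## 6 Prediction with the Tree

Suppose that we observe $y_i=f(v_i)+\eta_i$ for $i=1,\dots,\ell$. The noises are independent centered Gaussians with known variances $\sigma_i^2\ge0$. We predict $f(v)$ by $\sum_i\theta_iy_i$, where $\sum_i\theta_i=1$. Put $\mathbf b_\theta=\mathbf e_v-\sum_i\theta_i\mathbf e_{v_i}$ and

$$\operatorname{risk}_{\mathbf G}(\theta)=\mathbf b_\theta^\top\mathbf G^+\mathbf b_\theta+\sum_i\sigma_i^2\theta_i^2.$$

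This is the worst mean squared error over all $f$ with $f^\top\mathbf Gf\le1$. It is also the mean squared error under the Gaussian field with density proportional to $\exp(-f^\top\mathbf Gf/2)$, which is flat along constants.

A minimizer $\theta_{\mathbf G}$ gives the posterior mean in this field. It is harmonic interpolation [21] without noise, and Laplacian-regularized least squares with noise. Let $\theta_{\mathbf T}$ be the same rule computed on the tree. Eliminating leaves yields its predictions at all vertices in $O(n+\ell)$ time.

**Corollary 7.** *Let $\mathbf T$ be the tree of Theorem 1. For every $\ell\ge1$ and every choice of $v$, $v_1,\dots,v_\ell$ and $\sigma_1,\dots,\sigma_\ell$ made independently of $\mathbf T$,*

$$\mathbb E\,\operatorname{risk}_{\mathbf G}(\theta_{\mathbf T})\le(3000\ln^2n)\,\operatorname{risk}_{\mathbf G}(\theta_{\mathbf G}).$$

*Proof.* Since $\mathbf G^+\preceq\mathbf T^+$ and $\theta_{\mathbf T}$ minimizes $\operatorname{risk}_{\mathbf T}$, we have

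$$\operatorname{risk}_{\mathbf G}(\theta_{\mathbf T})\le\operatorname{risk}_{\mathbf T}(\theta_{\mathbf T})\le\operatorname{risk}_{\mathbf T}(\theta_{\mathbf G}).$$

The vector $\theta_{\mathbf G}$ does not depend on the tree, so we may take expectations and apply (1.1). ∎

The tree also meets the three criteria discussed in [11]. Its total resistance $n\operatorname{tr}\mathbf T^+$ is in expectation within $O(\log^2n)$ of that of the graph. Its small diameter lets the algorithm of [11] compute an $m\times m$ kernel block in $O(n+m^2+m\log^2n)$ time. Lastly, let $R_{\mathbf G}$ be the resistance diameter of the graph. Every edge in Figure 1 has resistance $O(\log^2n)R_{\mathbf G}$, so $R_{\mathbf T}=O(\log^4n)R_{\mathbf G}$.

It follows that the perceptron mistake bound $(f^\top\mathbf Gf+1)(R_{\mathbf G}+1)$ of [10], for consistent labelings $f\in\{-1,1\}^n$, grows by at most $O(\log^4n)$ on passing to the tree. The corresponding bound for shortest path trees in [11] involves the geodesic diameter, which can exceed $R_{\mathbf G}$ by a factor $n/2$.

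## 7 Conclusions

One shallow random tree on the original vertices approximates any graph kernel with distortion $O(\log^2n)$, and the exponent two cannot be lowered. For polynomially bounded weights, such a tree can be sampled with high probability in nearly linear time.

Three questions remain. The bounds differ by a factor $\log\log n$, which enters the lower bound at (5.5). The lower bound uses the fact that every tree vertex is a graph vertex, so trees with extra vertices might achieve $O(\log n)$. Finally, Theorem 3 concerns the whole kernel, and does not show that the factor in Corollary 7 is necessary. We have not optimized the constants or tested the method experimentally.
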